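# Asymptotically Optimal Referral Rewards for Strategic Diffusion over Weak Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Referral rewards are meant to make people work at spreading a task. That work is hidden, and the network is usually unknown. Reward mechanisms for this setting have mostly been judged by axioms, which say little about how much diffusion they produce. We study independent cascades in which players choose their own influence probabilities, at private convex costs whose elasticity is at most a known number $p>1$. Our *pivotal geometric* (PG) mechanism pays a player only for successors who would not have joined without him, discounted by $1-1/p$ per step. On any directed network with random seeding, each of its pure equilibria earns as much as a fully informed planner who dictates the influence probabilities and pays $p$ times their cost. The guarantee has an error term, which vanishes as the probabilities chosen by both the players and the planner tend to zero at a fixed seeding rate. No mechanism achieves a smaller factor than $p$, and mechanisms that share a fixed pool among referrers achieve no finite factor. For fixed $p$ and task efforts in $[1,H]$, keeping the resulting effort guarantee under false-name attacks multiplies the necessary budget by $\Theta(H)$, among mechanisms that pay non-referrers according to their own effort alone.

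## Introduction

A stakeholder who wants a task to spread through a social network can pay participants for their referrals. The best-known scheme is the geometric mechanism, which rewards a recruiter, then his recruiter at a reduced rate, and so on. It won the DARPA Network Challenge with a reduction factor of one half (Pickard et al. 2011). In a real network, however, one person may be referred by several others. Shen, Feng, and Lopes (2019) therefore moved from referral trees to referral graphs. Their multi-winner contests (MWC) mechanism divides the credit for each player equally among his referrers and converts credits into money through contests.

Their aim is to maximize the total effort collected. They note that diffusion work cannot be verified, but they leave its cost out of the explicit model and examine performance by simulation. This leaves the central design question open. When referrals are costly, hidden and overlapping, which reward rule buys the most diffusion, and how close can it come to a planner who knows everything?

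Earlier work answers different questions. Emek et al. (2011) characterize geometric rewards on trees by axioms, and Rahwan et al. (2014) study fair rewards on trees. Drucker and Fleischer (2012) and Lv and Moscibroda (2013) construct false-name-proof rules, also on trees. Naroditskiy et al. (2012) justify the factor one half in a model where reports must be verified. Lobel, Sadler, and Varshney (2017) and Carroni, Pin, and Righi (2018) optimize payments for direct referrals in specified network models.

The closest models of hidden effort are those of Gudmundsson et al. (2023) and Dasaratha, Golub, and Shah (2024). The first finds optimal rules for a single chain of identical agents. The second derives first-order conditions for a principal who knows how efforts interact. To our knowledge, no network-independent rule was known to compete with a fully informed planner on multi-step cascades with overlapping referrals.

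We give such a rule. Players choose their influence probabilities in the independent cascade model of Kempe, Kleinberg, and Tardos (2003), at convex costs of elasticity at most $p$. Suppose that each player is a seed with probability at least $s$, and that neither the players nor the planner use influence probabilities above $\varepsilon$. We prove that every pure equilibrium of the PG mechanism matches the profit of a planner who pays $p$ times the true costs. The error is an $O(\varepsilon\ln(1/\varepsilon)/s^5)$ fraction of the value recruited. It does not depend on the size, depth or shape of the network, and cycles are allowed. When costs are homogeneous of degree $p$, the players also solve the influence maximization problem for the total cost they incur, with an error of the same order. For quadratic costs, the discount factor is the familiar one half.

We then show that the design is forced in three senses. The factor $p$ cannot be improved, even by contests. Sharing a fixed pool among a player's referrers gives no finite factor. On networks without undirected cycles and with separable power costs, PG is the only exactly efficient rule, up to payments that a player's referrals cannot affect. Finally, we determine, up to a factor depending on $p$, the extra budget that false-name-proofness requires when non-referrers are paid by their own effort alone.

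Several ingredients are classical. Paying marginal contributions goes back to Groves (1973), and the efficiency of randomly overlapping messages was studied by Butters (1977). Hurwicz and Shapiro (1978) obtained the share one half for a single agent with an unknown quadratic cost. Cut vertices are rewarded in diffusion auctions (Li et al. 2017; Chen et al. 2022) and invitation contests (Shi and Hao 2021). Our proofs use backward exploration of cascades (Borgs et al. 2014) and the envelope argument of Myerson (1981). The main new step is a global comparison with the planner on an arbitrary finite graph, where activations are correlated and the planner's problem is not concave.

## Strategic Diffusion with Hidden Referral Effort

We begin with the cascade model and the players' costs. We then define mechanisms, false-name attacks and the benchmark.

### Preliminaries

Let $V$ be a finite set of players. Player $u$ contributes a fixed, verifiable *task effort* $t_u\ge0$ if the task reaches him. He is a *seed* with probability $s_u\in(0,1]$.

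Each player $v$ chooses a vector $x_v=(x_{vu})_{u\ne v}$ of influence probabilities, without observing the cascade. The edge $(v,u)$ is *live* with probability $x_{vu}$. All seed and edge indicators are independent. The set $A$ of *active* players consists of those reachable from a seed along live edges. A profile $x=(x_v)_{v\in V}$ is *$\varepsilon$-weak* if all its entries are at most $\varepsilon$.

The vector $x_v$ must lie in a closed convex cone $\mathcal X_v\subseteq\mathbb R_{\ge0}^{V\setminus\{v\}}$ and have entries at most 1. The cone encodes whom $v$ knows and how finely he can target them. If it is a ray, he chooses only an overall level of promotion. If $v$ becomes active, he pays $c_v(x_v)$.

**Definition 1 (Admissible Costs).** Fix $p>1$. A cost $c_v:\mathcal X_v\to\mathbb R_{\ge0}$ is *admissible* if it is convex, $c_v(0)=0$, and $c_v(rz)\le r^pc_v(z)$ for all $z\in\mathcal X_v$ and $r\ge1$. It is *homogeneous* if equality always holds.

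All costs in this paper are admissible. They may otherwise differ arbitrarily between players. Write $a_u(x)=\Pr_x(u\in A)$. The expected effort recruited by diffusion and the expected diffusion cost are

$$T(x)=\sum_u t_u\,(a_u(x)-s_u),\qquad C(x)=\sum_v a_v(x)\,c_v(x_v).$$

### Mechanism Design with Hidden Effort

The principal observes the *referral graph*. It records the active players, their task efforts, which of them are seeds, and all live edges leaving them. In particular, it records every successful referral of a player who was referred more than once. She does not observe the cones, costs or chosen probabilities.

**Definition 2 (Reward Mechanism).** A reward mechanism maps each referral graph to nonnegative payments for its players. It has *budget rate* $\vartheta$ if total payments never exceed $\vartheta\sum_{u\in A}t_u$.

A posted price for task effort can be added without changing any referral incentive, so we omit it. Let $R_v(x)$ be the expected payment to $v$ given that he is active. The principal's expected expenditure is $M(x)=\sum_v a_v(x)R_v(x)$.

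### False-Name Attacks

**Definition 3 (False-Name-Proofness).** An *attack* by $v$ replaces him in the referral graph by replicas whose positive task efforts sum to $t_v$. Edges among replicas are arbitrary. An edge between a replica and another player must copy an edge of $v$, and a replica may be a seed only if $v$ is. Anyone who becomes unreachable is removed. A mechanism is *false-name-proof* if the replicas together never receive more than $v$ did.

This covers the chain, parallel and hybrid attacks of Shen, Feng, and Lopes (2019). Identities are taken to be genuine until the subsection on the price of false-name-proofness.

### Solution Concepts

A player's choice does not affect his own chance of being reached. He therefore maximizes his utility conditional on being active.

**Definition 4 (Equilibrium).** A profile $x$ is an *equilibrium* if each $x_v$ maximizes $R_v(\cdot,x_{-v})-c_v(\cdot)$.

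Suppose that the principal values a unit of task effort at $\vartheta$. We compare her with a planner who knows the whole instance, dictates a profile $y$, and pays $\alpha$ times its true cost.

**Definition 5 (Competitiveness).** A profile $x$ is *$(\alpha,\eta)$-competitive* with $y$ if

$$\vartheta T(x)-M(x)\ \ge\ \vartheta T(y)-\alpha C(y)-\eta\vartheta\,\big(T(x)+T(y)\big).\tag{1}$$

## Pivotal Geometric Mechanism

The mechanism first identifies the successors for whom a player was indispensable. It then pays for them at a geometric rate determined by $p$.

### Pivotal Successors and Diffusion Rewards

For an active player $v$, let $D(v)$ be the set of active players $j\neq v$ such that every path from a seed to $j$ contains $v$. Put

$$\lambda=1-\frac1p,\qquad \phi=\frac{\vartheta}{p}.$$

The PG mechanism pays

$$\pi(v)=\phi\sum_{j\in D(v)}t_j\,\lambda^{\operatorname{dist}(v,j)-1},\tag{2}$$

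where distances are measured in the referral graph. Two breadth-first searches per player compute all payments. On a tree whose only seed is its root, (2) is the usual geometric mechanism. For $p=2$, the successive shares of a recruit's value are $1/2,1/4,1/8,\dots$. A player reached along two disjoint routes earns nobody a reward.

**Theorem 1 (Budget Constraint and Existence).** *The PG mechanism has budget rate $\vartheta$, and an additional referral never lowers the reward of the player who makes it. If every $\mathcal X_v$ is a ray, an equilibrium exists.*

All proofs are in the Appendix.

### Performance in Equilibrium

The choice of $\lambda$ has a simple reason. Consider a player with homogeneous costs who faces linear rewards. He spends a fraction $1/p$ of his expected reward on promotion and keeps the fraction $\lambda$. Paying his recruiter $\lambda$ times his reward therefore passes on exactly his net surplus, although the principal never learns his cost. Applied recursively, this makes each player account for both the task effort and the hidden costs that he causes downstream. A redundant referral causes neither, and so it is not paid.

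**Theorem 2 (Competitiveness).** *Suppose that $s_u\ge s>0$ for all $u$, and let $0<\varepsilon\le1/3$. Every $\varepsilon$-weak equilibrium of the PG mechanism is $(p,\eta)$-competitive with every $\varepsilon$-weak profile, where*

$$\eta=\frac{21\,\varepsilon\ln(1/\varepsilon)}{s^5}.$$

*If the possible edges form a forest directed away from its roots, then every equilibrium with entries below 1 is $(p,0)$-competitive with every profile.*

Call a profile *efficient* if it maximizes $\phi T-C$. With homogeneous costs, Theorem 2 becomes a welfare theorem. Part (b) below derives weakness from assumptions on the instance alone.

**Corollary 1 (Efficiency).**

*(a) In the setting of Theorem 2, suppose that costs are homogeneous. Then the equilibrium $x$ and the comparison profile $y$ satisfy*

$$\phi T(x)-C(x)\ \ge\ \phi T(y)-C(y)-\eta\phi\,(T(x)+T(y)).$$

*In particular, $C(y)\le C(x)$ implies $(1-\eta)T(y)\le(1+\eta)T(x)$.*

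*(b) Fix $p,\phi,s,H$ and $\delta_0>0$. Consider instances with $n$ players, $s_u\ge s$ and $t_u\le H$. Player $v$ chooses $e_v\ge0$, obtains $x_{vu}=e_v\omega_{vu}$, and pays $\delta_ve_v^p$ with $\delta_v\ge\delta_0$. The nonnegative weights are arbitrary, subject to $\max\omega_{vu}=o(n^{-1/p})$. Then equilibria exist, and each is within $o(n)$ of the maximum of $\phi T-C$ over all profiles.*

Efficiency at value $\phi$ is obtained with budget rate $p\phi$. There is thus no conflict with the impossibility of attaining the first best by distributing only the value created (Holmström 1982; Gudmundsson et al. 2023). The factor $p$ suffices however long the referral chains are.

## Limits of Other Mechanisms

### Contests and Shared Pools

Two lower bounds already hold on *stars*. The $n$-star has $n$ referrers, each with $s_v=1$ and $t_v=0$, and one target with task effort 1 and seeding probability $1/2$. Referrer $v$ reaches the target with probability $x_v$ at cost $\delta_vx_v^p$.

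**Theorem 3 (Tightness).** *For every $0<\alpha<p$ there is $\eta>0$ with the following property. For all $n\ge1$ and $\varepsilon>0$, there are independent random cost coefficients on the $n$-star, and an $\varepsilon$-weak profile $y$ depending on them, such that (1) fails in expectation at every Bayes–Nash equilibrium of every mechanism. This holds even if the mechanism knows the cost distribution and collects messages.*

For $n=1$, Bayes–Nash equilibria include the equilibria of Definition 4. Hence $p$ is the optimal factor in Theorem 2. The case $n>1$ shows that a contest among privately informed referrers does not improve it.

Call a mechanism *fixed-pool* if, on each star, the total paid to the target's successful referrers is the same for every nonempty set of such referrers. The total may depend on $n$ and on whether the target is a seed. Examples are geometric rewards with edge weights equal to the reciprocal of the indegree, anonymous rules that record only one referrer per player, and contests among successful referrers for a fixed prize.

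**Theorem 4 (Fixed Pools).** *For every $\alpha>0$ there is $\eta>0$ with the following property. For every fixed-pool mechanism and every $\varepsilon>0$, there are a star and an $\varepsilon$-weak profile $y$ such that no equilibrium is $(\alpha,\eta)$-competitive with $y$.*

### Uniqueness

A *polytree* is an orientation of an undirected forest, so a player may have several possible referrers. Fix a polytree of possible edges and positive task efforts. Let players choose their edge probabilities separately, at costs $c_v(x_v)=\sum_u\delta_{vu}x_{vu}^p$. Call a mechanism *exact* if every efficient profile with entries below 1 is an equilibrium, for all positive coefficients and all seeding probabilities in $(0,1)$.

**Theorem 5 (Uniqueness).** *A mechanism $\tilde\pi$ is exact on a polytree if and only if, for every active $v$, the difference $\tilde\pi(v)-\pi(v)$ is unaffected by which of $v$'s outgoing edges are live. In particular, an exact mechanism that pays $f(t_v)$ to a player who refers nobody must pay $f(t_v)+\pi(v)$.*

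### The Price of False-Name-Proofness

No rule of the form $f(t_v)+\pi(v)$ is false-name-proof. Take a player with effort 2 and $N$ recruits of effort 1, none of whom is a seed or has another referrer. Splitting into a chain of two unit replicas gains $\phi(1+\lambda N)+2f(1)-f(2)$, which is positive for large $N$.

The MWC mechanism does not resolve this conflict, because its claimed false-name-proofness fails for every choice of parameters. Write $\phi'$ for its pool rate. Under Equation 3 of Shen, Feng, and Lopes (2019), a non-seed with effort 2 and one recruit of effort $1/4$ receives a diffusion reward of at most $\phi'/4$. Suppose that he splits into a chain of two unit replicas. The upper replica has the most credits among three contestants for a pool of $5\phi'/4$, so it alone receives at least $5\phi'/12$.

Their virtual credits do contain the right device: multiply referral earnings by one's own effort and add a quadratic allowance. We apply it to (2) and pay the result directly:

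$$\pi^{F}(v)=\tfrac12\phi\,t_v^2+t_v\,\pi(v).$$

Since $M(x)\ge0$, Theorem 2 gives the PG mechanism the *effort guarantee*

$$T(x)\ \ge\ T(y)-C(y)/\phi-\eta\,(T(x)+T(y))\tag{3}$$

at budget rate $p\phi$. The next theorem determines the budget needed to keep this guarantee under attacks.

**Theorem 6 (Price of False-Name-Proofness).** *Let genuine task efforts lie in $[1,H]$, where $H\ge2$ is an integer.*

*(a) The mechanism $\pi^F$ is false-name-proof and has budget rate $(p+\frac12)H\phi$. Its equilibria satisfy (3) under either set of hypotheses in Theorem 2, with the corresponding $\eta$.*

*(b) Consider a false-name-proof mechanism that pays a player who refers nobody an amount depending only on his effort. Let $\beta>0$. Suppose that on every two-player network with one possible edge, of cost $\delta x^p$ with $\delta$ sufficiently large, some equilibrium satisfies $T(x)\ge\beta\max_y\,(T(y)-C(y)/\phi)$. Then its budget rate is at least $\beta^{p-1}(H-1)\phi/(4e)$.*

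## Conclusion

For independent cascades with weak ties, random seeding and convex costs of elasticity at most $p$, one network-independent rule attains the best possible factor against a fully informed planner. It uses the referral graph to withhold payment for redundant referrals, and it sets the geometric discount from the cost elasticity.

The restrictions point to further questions. We have not optimized the dependence on $s$, and our bound says little about general networks with strong ties or very few seeds. We treat task efforts as fixed, and neither the players nor the planner adapt to the cascade. Collusion among referrers and learning $p$ from past campaigns also remain to be studied.

## Appendix

In the proofs of Theorems 1, 2 and 5, we rescale money so that $\phi=1$ and $\vartheta=p$. We sample all edges, including those leaving inactive players, and measure distances in the resulting live graph. Distances from active players are the same as in the referral graph. We put $\lambda^\infty=0$. The set $A^{-v}$ consists of the players who are active when $v$ is deleted.

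### Proof of Theorem 1

Fix an active player $j$ and a shortest path from the seeds to $j$. Every $v$ with $j\in D(v)$ lies on this path, so these players are at distinct distances from $j$. The total paid for $j$ is at most $t_j/(1-\lambda)=pt_j$.

Now fix all randomness except the set $N$ of live out-neighbors of $v$. This determines $A^{-v}$ and whether $v$ is active. If he is, then

$$\pi(v)=\sum_{j\notin A^{-v}\cup\{v\}}t_j\max_{u\in N}\lambda^{\operatorname{dist}_{-v}(u,j)},\tag{4}$$

where $\operatorname{dist}_{-v}$ is distance with $v$ deleted and an empty maximum is zero. This is a monotone submodular function of $N$.

It follows that $R_v$ is multilinear in $x_v$ with nonpositive second derivatives. It is therefore concave along nonnegative directions (compare Calinescu et al. 2011). If the cones are rays, the strategy sets are compact intervals. The payoffs $R_v-c_v$ are continuous, and each is concave in the player's own strategy. Every such game has a pure equilibrium (Debreu 1952). ∎

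### Proof of Theorem 2

Let $x$ be the equilibrium and $y$ the comparison profile. Probabilities refer to $x$ unless stated otherwise. Write

$$a_u=a_u(x),\quad a'_u=a_u(y),\quad q_u=1-a_u,\quad \sigma_u=1-s_u,$$

$$b_u=a_u-s_u,\qquad b'_u=a'_u-s_u.$$

We must show that

$$\Gamma:=\big[T(y)-C(y)\big]-\big[T(x)-M(x)/p\big]\ \le\ \eta\,(T(x)+T(y)).$$

**Step 1: Eliminating the costs.** Let $g_{vu}=\partial R_v/\partial x_{vu}$ at $x$. By (4), $g_{vu}\ge0$. Each maximum in (4) falls upon deletion of at most one element of $N$. Hence the losses from deleting single elements of $N$ sum to at most $\pi(v)$. Taking expectations gives

$$g_v\cdot x_v\le R_v.\tag{5}$$

A small move from $x_v$ toward $y_v$ is unprofitable. By convexity, this gives $c_v(y_v)\ge c_v(x_v)+g_v\cdot(y_v-x_v)$. The deviation $(1+h)x_v$ is feasible for small $h>0$, because the entries of $x_v$ are below 1. By admissibility, this gives $g_v\cdot x_v\le p\,c_v(x_v)$. Together with (5),

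$$c_v(y_v)\ \ge\ g_v\cdot y_v-\lambda\,g_v\cdot x_v\ \ge\ g_v\cdot y_v-\lambda R_v.$$

Multiply by $a'_v$ and sum over $v$. Using $M(x)=\sum_va_vR_v$ and $\lambda+1/p=1$, we obtain

$$\Gamma\le\sum_u(a'_u-a_u)(t_u+\lambda R_u)-\sum_{v\ne u}a'_vy_{vu}g_{vu}+M(x).\tag{6}$$

Suppose first that the possible edges form a forest directed away from its roots. Roots have $b_u=b'_u=0$. If $v$ is the parent of $u$, independence gives

$$g_{vu}=\sigma_u(t_u+\lambda R_u),\qquad b_u=\sigma_ua_vx_{vu},\qquad b'_u=\sigma_ua'_vy_{vu}.$$

Also $R_v=g_v\cdot x_v$. The right side of (6) is then zero, which proves the last assertion of the theorem.

From now on, $x$ and $y$ are $\varepsilon$-weak and $s_u\ge s$. Steps 2–4 bound the effect of correlations on the three terms of (6). Step 5 shows that their main parts cancel.

**Step 2: Backward searches.** The *record* of a player consists of his seed indicator and his set of live incoming edges. Records are independent. An *$m$-search from $U$* is a deterministic adaptive procedure that reads records one at a time. It reads only members of $U$ and live in-neighbors of players already read, and it never reads more than $m$ seeds. Each record is read at most once.

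**Lemma 1.** *An $m$-search reads at most $m/s$ records in expectation. If it decides an event $\mathcal E$ and $B\cap U=\emptyset$, then*

$$\big|\Pr(\mathcal E\mid\text{records of }B)-\Pr(\mathcal E)\big|\le m\varepsilon|B|/s.$$

*Proof.* Given the past, each newly read player is a seed with probability at least $s$. This proves the first claim.

Let $\mathcal H$ be the event that some player who is read has a live edge coming from $B$. Each new record shows such an edge with conditional probability at most $\varepsilon|B|$, so $\Pr(\mathcal H)\le m\varepsilon|B|/s$. No member of $B$ can be read before such an edge is seen. Thus $\mathcal H$ and $\mathcal E\setminus\mathcal H$ depend only on records outside $B$. Both probabilities in the lemma lie between $\Pr(\mathcal E\setminus\mathcal H)$ and $\Pr(\mathcal E\setminus\mathcal H)+\Pr(\mathcal H)$. ∎

We use three events.

- The event $\{u\in A\}$ is decided by a 1-search from $\{u\}$. Explore backward until a seed is found or nobody is left.
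- The event $\{u\notin A,\ v\in A\}$ is decided by a 2-search from $\{u,v\}$.
- Let $O_u$ be the event that $u$ is not a seed and exactly one member of $A^{-u}$ has a live edge to $u$. It is decided by a 2-search from $\{u\}$. Read $u$, and stop if he is a seed. Otherwise explore backward from each live in-neighbor in turn, avoiding $u$ and reusing known records. End each exploration at its first seed, and stop after two successful explorations.

**Step 3: Pivotal sets are small on average.** For $j\ne u$, let $B_{uj}$ be the set of players who reach $j$ along a live path avoiding $u$. It contains $j$ and not $u$. Let $F_{uj}$ be the event that $B_{uj}$ contains no seed and $u$ has a live edge into $B_{uj}$. For active $u$, we have $j\in D(u)$ exactly when $F_{uj}$ holds. Define

$$Y_u=\sum_{j\ne u}t_j\lambda^{\operatorname{dist}(u,j)-1}\mathbf 1_{F_{uj}},\qquad W_u=t_u+\lambda Y_u,\qquad w_u=\mathbb E\,W_u.$$

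Then $R_u=\mathbb E[Y_u\mid u\in A]$. Our errors will be expressed through

$$k_{uv}=\sum_{j\ne u}t_j\Pr(F_{uj},\ v\in B_{uj}),$$

$$k_u=\sum_vk_{uv}=\sum_{j\ne u}t_j\,\mathbb E\big[|B_{uj}|\mathbf 1_{F_{uj}}\big],\qquad K=\sum_uk_u.$$

**Lemma 2.** *We have $\sum_u\mathbb E\,Y_u\le T(x)/s$ and $K\le2T(x)/s^3$.*

*Proof.* Fix $j$. Let $F^*_{uj}$ be the event that $F_{uj}$ holds and $u$ is a seed. The seed indicator of $u$ is independent of $(F_{uj},B_{uj})$. So replacing $F_{uj}$ by $F^*_{uj}$ multiplies both $\Pr(F_{uj})$ and $\mathbb E[|B_{uj}|\mathbf 1_{F_{uj}}]$ by $s_u\ge s$.

Search backward from $j$, following the incoming edges of non-seeds only, and stop if a second seed is read. On $F^*_{uj}$, this search reads exactly $B_{uj}\cup\{u\}$, and $u$ is the only seed it finds. The events $F^*_{uj}$ are therefore disjoint as $u$ varies. Each implies that $j$ is an active non-seed. Hence $\sum_u\Pr(F_{uj})\le b_j/s$, which gives the first bound.

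Each $F^*_{uj}$ also implies that $j$ is a non-seed with a live incoming edge. That event depends only on the record of $j$. Its probability is at most $b_j/s$, because any given in-neighbor is a seed with probability at least $s$. Given the record of $j$, the search reads at most $2/s$ further records in expectation. On $F^*_{uj}$, it reads exactly $|B_{uj}|$ further records. Therefore

$$\sum_u\mathbb E\big[|B_{uj}|\mathbf 1_{F^*_{uj}}\big]\le 2b_j/s^2.$$

Divide by $s$, multiply by $t_j$, and sum over $j$. ∎

**Step 4: Three estimates.**

**Lemma 3.** *For all $u$ and $v\ne u$,*

$$|t_u+\lambda R_u-w_u|\le \varepsilon k_u/s^2,\tag{7}$$

$$g_{vu}\ge q_uw_u-\frac{2\varepsilon\sigma_uw_u}{s^3}-\frac{2\varepsilon k_u}{s^2}-\frac{k_{uv}}{s},\tag{8}$$

$$M(x)\le\sum_u\Pr(O_u)\,w_u+3\varepsilon K/s.\tag{9}$$

*Proof.* Decompose $Y_u$ according to $j$ and the value $B$ of $B_{uj}$. The equality $B_{uj}=B$ says that every member of $B$ reaches $j$ inside $B$, and that no live edge enters $B$ from outside $B\cup\{u\}$. On this event, every simple path from $u$ to $j$ has all its other vertices in $B$. Thus the term indexed by $(j,B)$ depends only on the records of $B$.

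Apply Lemma 1 to each term. If $\mathcal E$ is decided by an $m$-search from $\{u\}$, then

$$\big|\mathbb E[W_u\mathbf 1_{\mathcal E}]-\Pr(\mathcal E)w_u\big|\le m\varepsilon k_u/s.\tag{10}$$

If the search starts from $\{u,v\}$, we discard the terms with $v\in B$. Their total expectation is at most $k_{uv}$, so

$$\mathbb E[W_u\mathbf 1_{\mathcal E}]\ge\Pr(\mathcal E)w_u-m\varepsilon k_u/s-k_{uv}.\tag{11}$$

*Proof of (7).* Apply (10) to $\{u\in A\}$ and divide by $a_u\ge s$.

*Proof of (8).* Suppose that $v\in A$ and $u\notin A$. Every $j$ for which $F_{uj}$ holds is then inactive. Adding the edge $(v,u)$ puts $u$ and all these players into $D(v)$, with $j$ at distance at most $1+\operatorname{dist}(u,j)$. By (4), no existing term of $\pi(v)$ decreases. The gain is thus at least $W_u$. By monotonicity of (4),

$$g_{vu}\ge\mathbb E\big[W_u\mathbf 1\{u\notin A,\ v\in A\}\big]/a_v.\tag{12}$$

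Let $B_u$ be the set of all players who reach $u$, including $u$ himself. The event $\{u\notin A\}$ is the disjoint union of the events "$B_u=B$ and $B$ has no seed". Each of these depends only on the records of $B$. Applying Lemma 1 to $\{v\in A\}$ whenever $v\notin B$ gives

$$\Pr(u\notin A,\ v\in A)\ge q_ua_v-\frac{\varepsilon}{s}\,\mathbb E\big[|B_u|\mathbf 1\{u\notin A\}\big]-\Pr(u\notin A,\ v\in B_u).$$

The 1-search from $u$ reads at least $i$ non-seeds with probability at most $\sigma_u(1-s)^{i-1}$. So it reads at most $\sigma_u/s$ non-seeds in expectation. When $u\notin A$, it reads all of $B_u$, and hence the expectation above is at most $\sigma_u/s$. The last event requires a live edge from $v$ to a non-seed who is read, so its probability is at most $\varepsilon\sigma_u/s$. Therefore

$$\Pr(u\notin A,\ v\in A)\ge q_ua_v-2\varepsilon\sigma_u/s^2.$$

Insert this into (11) with $m=2$, and use (12) and $a_v\ge s$.

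*Proof of (9).* Consider a term of $\pi(v)$ belonging to some $j\in D(v)$.

Suppose first that $v$ has exactly one live edge into $B_{vj}$, say $(v,u)$. This is the only live edge entering $B_{vj}$, and $B_{vj}$ has no seed. Every path from a seed into $B_{vj}$ therefore uses $(v,u)$. It follows that $v\in A^{-u}$. The other live in-neighbors of $u$ lie in $B_{vj}$, and so they are not in $A^{-u}$. Thus $O_u$ holds, and $v$ is determined by $u$. Moreover, either $j=u$ or $F_{uj}$ holds, and $\operatorname{dist}(v,j)-1=\operatorname{dist}(u,j)$. So the terms of this first kind are distinct terms of $\sum_uW_u\mathbf 1_{O_u}$.

Suppose instead that $v$ has at least two live edges into $B_{vj}$. The set $B_{vj}$ and the seeds are independent of the edges leaving $v$. Given them, the probability of two such edges is at most $\varepsilon|B_{vj}|$ times the probability of at least one. To see this, order the edges and condition on the first live one. Terms of this second kind have total expectation at most $\varepsilon K$.

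Hence $M(x)\le\sum_u\mathbb E[W_u\mathbf 1_{O_u}]+\varepsilon K$. Apply (10) with $m=2$. ∎

**Step 5: Cancellation.** Put

$$Z_u=\sum_{v\in A^{-u}}-\ln(1-x_{vu}),\qquad \zeta_u=-\ln\mathbb E\,e^{-Z_u}.$$

The set $A^{-u}$ is independent of the record of $u$. Thus $q_u=\sigma_ue^{-\zeta_u}$, and

$$\Pr(O_u)=\sigma_u\,\mathbb E\Big[e^{-Z_u}\sum_{v\in A^{-u}}\frac{x_{vu}}{1-x_{vu}}\Big]\le\frac{\sigma_u\,\mathbb E[Z_ue^{-Z_u}]}{1-\varepsilon}\le\frac{q_u\zeta_u}{1-\varepsilon}.$$

The last step is Jensen's inequality for the concave function $-r\ln r$. Since $\Pr(O_u)\le b_u$, we get

$$\Pr(O_u)\le q_u\zeta_u+\varepsilon b_u.\tag{13}$$

Define $\zeta'_u$ in the same way for $y$, so that $b'_u=\sigma_u(1-e^{-\zeta'_u})$. Let $z_u=\sum_va'_vy_{vu}$. Jensen's inequality and the bound $-\ln(1-r)\le r/(1-r)$ give $(1-\varepsilon)\zeta'_u\le z_u$. Set

$$L=\ln(1/\varepsilon)\ge1,\qquad m_u=\min\{(1-\varepsilon)\zeta'_u,\ L\}\le z_u.$$

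Since $r\le(1+r)(1-e^{-r})$ for $r\ge0$, we have

$$\sigma_um_u\le2Lb'_u.\tag{14}$$

Also $e^{-m_u}\le\varepsilon+(1-\varepsilon)e^{-\zeta'_u}$. This is immediate if $m_u=L$, and follows from convexity otherwise. Consequently,

$$a'_u-a_u=\sigma_u(e^{-\zeta_u}-e^{-m_u})+\sigma_u(e^{-m_u}-e^{-\zeta'_u})\le q_u(m_u-\zeta_u)+\varepsilon b'_u.\tag{15}$$

We now bound the three terms of (6). By (7) and (15),

$$\sum_u(a'_u-a_u)(t_u+\lambda R_u)\le\sum_uq_uw_u(m_u-\zeta_u)+\varepsilon\sum_ub'_uw_u+\frac{\varepsilon K}{s^2}.$$

In the second term all summands are nonnegative. Multiply those with target $u$ by $m_u/z_u\le1$, taken as zero if $z_u=0$. Then apply (8), (14) and $\sum_vy_{vu}k_{uv}\le\varepsilon k_u$. This gives

$$\sum_{v\ne u}a'_vy_{vu}g_{vu}\ge\sum_uq_uw_um_u-\frac{4\varepsilon L}{s^3}\sum_ub'_uw_u-\frac{3\varepsilon LK}{s^2}.$$

By (9) and (13),

$$M(x)\le\sum_uq_uw_u\zeta_u+\varepsilon\sum_ub_uw_u+\frac{3\varepsilon K}{s}.$$

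The sums containing $q_uw_u$ cancel in (6), leaving

$$\Gamma\le\varepsilon\sum_ub_uw_u+\frac{5\varepsilon L}{s^3}\sum_ub'_uw_u+\frac{7\varepsilon LK}{s^2}.$$

Lemma 2 gives $\sum_ub_uw_u\le2T(x)/s$, $\ \sum_ub'_uw_u\le T(y)+T(x)/s$, and $K\le2T(x)/s^3$. Hence

$$\Gamma\le\frac{\varepsilon L}{s^5}\,\big(21\,T(x)+5\,T(y)\big)\le\eta\,(T(x)+T(y)).\qquad∎$$

### Proof of Corollary 1

With homogeneous costs, the deviation $(1-h)x_v$ and (5) give $p\,c_v(x_v)\le g_v\cdot x_v\le R_v$. Thus $C(x)\le M(x)/p$. Part (a) follows by dividing (1), with $\alpha=p$, by $p$.

In part (b), equilibria exist by Theorem 1. A player can always choose zero, so every equilibrium has $c_v(x_v)\le R_v\le\phi Hn$. An efficient profile $y$ exists by compactness. It has $C(y)\le\phi T(y)$, and hence $c_v(y_v)\le\phi Hn/s$. In both profiles $e_v=O(n^{1/p})$ uniformly in $v$, so both are $o(1)$-weak. Apply part (a), noting that $T\le Hn$. ∎

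### Proof of Theorem 3

In this proof and the next, rescale money so that $\vartheta=2$, and put $\nu=1/(p-1)$. On a star, $\vartheta T(x)$ equals $P(x):=1-\prod_v(1-x_v)$. Inequality (1) becomes

$$(1+\eta)P(x)-M(x)\ge(1-\eta)P(y)-\alpha C(y).\tag{16}$$

Write $\delta_v=h_v^{1-p}/p$. The profile $y_v=\alpha^{-\nu}h_v$ satisfies $\alpha C(y)=\sum_vy_v/p$. If $\sum_vy_v\le2\eta$, then $P(y)\ge(1-\eta)\sum_vy_v$. The right side of (16) is then at least

$$\big((1-\eta)^2-1/p\big)\,\alpha^{-\nu}\sum_vh_v.\tag{17}$$

Fix $\Lambda>1$ and $h>0$. Independently for each $v$, let the type $\rho_v$ be the maximum of $1/\Lambda$ and a uniform variable on $[0,1]$. Put $h_v=h/\rho_v$, and write $\delta(\rho)$ for the resulting cost coefficient. Then $\mathbb E\,h_v=h(1+\ln\Lambda)$.

Fix a mechanism, an equilibrium and a referrer $v$. Let $U(\rho)\ge0$ be his expected utility at type $\rho$, and let $Q(\rho)=\mathbb E[x_v^p\mid\rho_v=\rho]$. He can imitate the messages and actions of another type, so

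$$U(\rho)\ge U(r)+(\delta(r)-\delta(\rho))\,Q(r).$$

These inequalities show that $Q$ is nonincreasing. Summing them over fine partitions gives $U(\rho)\ge\int_\rho^1Q(r)\delta'(r)\,dr$. For $r\in[1/\Lambda,1]$, we have $\Pr(\rho_v\le r)=r$ and $r\delta'(r)=(p-1)\delta(r)$. His expected payment, which is cost plus utility, is therefore at least

$$p\int_{1/\Lambda}^1\delta(r)Q(r)\,dr+\frac1\Lambda\,\delta(1/\Lambda)\,Q(1/\Lambda).$$

For $\kappa>0$ and $z\ge0$, direct maximization gives

$$(1+\eta)z-\kappa\,\delta(r)z^p\le\lambda(1+\eta)^{1+\nu}\kappa^{-\nu}h/r.$$

Use this with $\kappa=p$ on the interval and $\kappa=1$ at the atom. Since $P(x)\le\sum_vx_v$, the expected left side of (16) is at most

$$nh\,\lambda(1+\eta)^{1+\nu}\,(p^{-\nu}\ln\Lambda+1).$$

The expectation of (17) is $nh\,((1-\eta)^2-1/p)\,\alpha^{-\nu}(1+\ln\Lambda)$. Because $\alpha<p$, this is strictly larger once $\Lambda$ is large and $\eta$ is small. These choices depend only on $\alpha$ and $p$. Finally, choose $h$ so small that $y$ is always $\varepsilon$-weak and $\sum_vy_v\le2\eta$. ∎

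### Proof of Theorem 4

Choose $0<\eta<1/3$ such that

$$(1+\eta)(4\eta)^\nu<\big((1-\eta)^2-1/p\big)\alpha^{-\nu}.$$

We may assume $\varepsilon\le1$. Fix $n\ge\ln(1/\eta)/\varepsilon$. Let $r$ be the mechanism's pool on the $n$-star, averaged over the target's seed status. Then $M(x)\ge rP(x)$. Payments are nonnegative, so each referrer's marginal reward from raising $x_v$ is at most $r$.

Suppose that $r>4\eta$. Take $y_v=\ln(1/\eta)/n$, and choose a common cost coefficient such that $\alpha C(y)=\eta$. The right side of (16) is at least $(1-\eta)^2-\eta\ge1-3\eta$. For every $x$, the left side is at most $\max\{0,1+\eta-r\}<1-3\eta$.

Suppose that $r\le4\eta$. Take $h_v=h$, with $h$ so small that (17) applies and its profile is $\varepsilon$-weak. In equilibrium, the marginal cost $(x_v/h)^{p-1}$ is at most $r$. The left side of (16) is thus at most $(1+\eta)(4\eta)^\nu nh$, which is less than (17). ∎

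The failures in Theorems 3 and 4 are not caused by strong ties. Under budget rate $\vartheta$, marginal rewards on a star are at most 2, so every equilibrium has $x_v\le2^\nu h_v$. In each construction, $h_v$ can be made arbitrarily small, by decreasing $h$ or by increasing $n$.

### Proof of Theorem 5

In a polytree, the activations of the possible referrers of $u$ are independent. Hence $a_u=1-\sigma_u\prod_v(1-a_vx_{vu})$. For each possible edge $(v,u)$, put

$$q_{vu}=\sigma_u\prod_{v'\ne v}(1-a_{v'}x_{v'u}).$$

Different branches at a vertex are independent, so the PG mechanism satisfies

$$R_v=\sum_ux_{vu}\,q_{vu}\,(t_u+\lambda R_u).\tag{18}$$

The coefficients $q_{vu}(t_u+\lambda R_u)$ do not depend on $x_v$.

Define $J_v=t_v-c_v(x_v)+\sum_ux_{vu}q_{vu}J_u$, in reverse topological order. The chain rule gives

$$\frac{\partial(T-C)}{\partial x_{vu}}=a_v\big(q_{vu}J_u-p\,\delta_{vu}x_{vu}^{p-1}\big).$$

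Let $x$ be efficient with entries below 1. We show by reverse induction that $J_v=t_v+\lambda R_v$. Assume this for all out-neighbors $u$ of $v$. Then $q_{vu}J_u>0$, so efficiency requires $x_{vu}>0$ and

$$p\,\delta_{vu}x_{vu}^{p-1}=q_{vu}(t_u+\lambda R_u).\tag{19}$$

By (18), $c_v(x_v)=R_v/p$, and so $J_v=t_v+\lambda R_v$. Equations (18) and (19) also show that $x_v$ maximizes the concave function $R_v-c_v$. Thus PG is exact. Adding payments that a player's own edges cannot affect preserves exactness.

Conversely, let $\tilde\pi$ be exact. Fix $v$, and let $\Delta(x)$ be the expectation of $(\tilde\pi(v)-\pi(v))\mathbf 1\{v\in A\}$. This is a multilinear polynomial in the edge and seeding probabilities. An efficient profile with entries below 1 is an interior equilibrium of both mechanisms. So $\partial\Delta/\partial x_{vu}=0$ there, for every possible edge $(v,u)$.

Fix the seeding probabilities. Suppose that all coefficients $\delta_{vu}$ exceed $\sum_jt_j/\min_js_j$. An efficient profile exists, and its entries are below 1 because it has $T-C\ge0$. Solving (19) for the coefficients gives $\delta=\Psi(x)$, where $\Psi$ is smooth on the open cube and does not depend on $\delta$.

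The zero set of $\partial\Delta/\partial x_{vu}$ in the open cube therefore has an image under $\Psi$ that contains an open set. A smooth map between spaces of equal dimension sends null sets to null sets. Hence this zero set has positive measure, and the polynomial vanishes identically.

This holds for all seeding probabilities in $(0,1)$, so $\Delta$ does not involve $x_v$ at all. Evaluating it at edge and seeding probabilities in $\{0,1\}$ gives the claimed invariance for each outcome. For the last assertion, delete all outgoing edges of $v$, which makes $\pi(v)=0$. ∎

### Proof of Theorem 6

*(a)* Consider an attack by $v$. Suppose that a genuine player $j$ lies in $D(r)$ for a replica $r$. Then $j\in D(v)$ before the attack, because a path from a seed to $j$ that avoids $v$ would survive the attack and avoid $r$. Also, the new distance from $r$ to $j$ is at least the old distance from $v$ to $j$. The replicas therefore earn at most $\sum_rt_r\,\pi(v)=t_v\pi(v)$ from genuine players.

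For two replicas, at most one of $r\in D(r')$ and $r'\in D(r)$ holds. Indeed, if a simple path from a seed to $r$ contains $r'$, its initial part reaches $r'$ and avoids $r$. Each unordered pair thus earns at most $\phi\,t_rt_{r'}$. Including the quadratic allowances, the remaining earnings are at most

$$\phi\Big(\tfrac12\sum_rt_r^2+\sum_{\{r,r'\}}t_rt_{r'}\Big)=\tfrac12\phi\,t_v^2.$$

This proves false-name-proofness. The budget bound follows from $t_v\le H$ and Theorem 1.

An equilibrium of $\pi^F$ with costs $c_v$ is an equilibrium of $\pi$ with costs $c_v/t_v$. These costs are admissible, and they are at most $c_v$ because $t_v\ge1$. Applying Theorem 2 to them gives (3).

*(b)* Let $f(t)$ be the payment to a player of effort $t$ who refers nobody. Fix $k\in\{1,\dots,H-1\}$. Take a referrer with effort 1 who is always a seed, and a target with effort $k$ and seeding probability $1/2$.

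A lone seed with effort $k+1$ can imitate either referral graph in which the edge is live. By false-name-proofness, the referrer receives at most $d_k=f(k+1)-f(k)$ in both. His marginal reward is therefore at most $d_k$, and every equilibrium has $x\le(d_k/(p\delta))^\nu$, where $\nu=1/(p-1)$.

Here $T(y)=ky/2$. For large $\delta$, the function $T(y)-C(y)/\phi$ is maximized at $y^*=(\phi k/(2p\delta))^\nu$, with value $\lambda ky^*/2$. The assumed guarantee requires $x\ge\beta\lambda y^*$. Since $\lambda^{p-1}\ge1/e$, this gives

$$d_k\ge(\beta\lambda)^{p-1}\frac{\phi k}{2}\ge\frac{\beta^{p-1}\phi k}{2e}.$$

Summing over $k$ yields $f(H)\ge\beta^{p-1}\phi H(H-1)/(4e)$. A lone seed with effort $H$ is paid $f(H)$, so the budget rate is at least $f(H)/H$. ∎

## References

Borgs, C.; Brautbar, M.; Chayes, J.; and Lucier, B. 2014. Maximizing social influence in nearly optimal time. In *SODA 2014*.

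Butters, G. R. 1977. Equilibrium distributions of sales and advertising prices. *Review of Economic Studies* 44(3).

Calinescu, G.; Chekuri, C.; Pál, M.; and Vondrák, J. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* 40(6).

Carroni, E.; Pin, P.; and Righi, S. 2018. Bring a friend! Privately or publicly? arXiv:1807.01994.

Chen, H.; Deng, X.; Wang, Y.; Wu, Y.; and Zhao, D. 2022. Sybil-proof diffusion auction in social networks. arXiv:2211.01984.

Dasaratha, K.; Golub, B.; and Shah, A. 2024. Incentive design with spillovers. arXiv:2411.08026.

Debreu, G. 1952. A social equilibrium existence theorem. *Proceedings of the National Academy of Sciences* 38(10).

Drucker, F. A., and Fleischer, L. K. 2012. Simpler sybil-proof mechanisms for multi-level marketing. In *EC 2012*.

Emek, Y.; Karidi, R.; Tennenholtz, M.; and Zohar, A. 2011. Mechanisms for multi-level marketing. In *EC 2011*.

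Groves, T. 1973. Incentives in teams. *Econometrica* 41(4).

Gudmundsson, J.; Hougaard, J. L.; Moreno-Ternero, J. D.; and Østerdal, L. P. 2023. Successive incentives. arXiv:2311.12494.

Holmström, B. 1982. Moral hazard in teams. *Bell Journal of Economics* 13(2).

Hurwicz, L., and Shapiro, L. 1978. Incentive structures maximizing residual gain under incomplete information. *Bell Journal of Economics* 9(1).

Kempe, D.; Kleinberg, J.; and Tardos, É. 2003. Maximizing the spread of influence through a social network. In *KDD 2003*.

Li, B.; Hao, D.; Zhao, D.; and Zhou, T. 2017. Mechanism design in social networks. In *AAAI 2017*.

Lobel, I.; Sadler, E.; and Varshney, L. R. 2017. Customer referral incentives and social media. *Management Science* 63(10).

Lv, Y., and Moscibroda, T. 2013. Fair and resilient incentive tree mechanisms. In *PODC 2013*.

Myerson, R. B. 1981. Optimal auction design. *Mathematics of Operations Research* 6(1).

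Naroditskiy, V.; Rahwan, I.; Cebrian, M.; and Jennings, N. R. 2012. Verification in referral-based crowdsourcing. *PLoS ONE* 7(10).

Pickard, G.; Pan, W.; Rahwan, I.; Cebrian, M.; Crane, R.; Madan, A.; and Pentland, A. 2011. Time-critical social mobilization. *Science* 334(6055).

Rahwan, T.; Naroditskiy, V.; Michalak, T.; Wooldridge, M.; and Jennings, N. R. 2014. Towards a fair allocation of rewards in multi-level marketing. arXiv:1404.0542.

Shen, W.; Feng, Y.; and Lopes, C. V. 2019. Multi-winner contests for strategic diffusion in social networks. In *AAAI 2019*. arXiv:1811.05624.

Shi, Q., and Hao, D. 2021. Social sourcing: Incorporating social networks into crowdsourcing contest design. arXiv:2112.02884.
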